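# The Hypercube Guarantee of Resilient Federated Learning: Completeness for Symmetric Alternation and a √m Threshold for Well-Conditioned Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selective trimmed average (SETA) was proposed for federated learning with $n$ agents, up to $F<n/4$ of them adversarial. Its stated guarantee is convergence to the smallest hypercube containing the minimizers of all coalitions of $n-2F$ regular agents. We study how close any algorithm can come to this hypercube for $(1-\delta)$-strongly convex, $(1+\delta)$-smooth losses on $\mathbb R^m$. Error is measured in the $\ell_\infty$ norm, in units of the longest side. For every fixed rational $\delta\in(0,1)$, reaching the hypercube to a requested number of bits is polynomial-time equivalent to promise-$\mathsf S_2\mathsf P$, the class of symmetric alternation, even for explicit ridge-regularized smoothed hinge losses. For losses given by programs, coming within $c_0\delta\sqrt m$ sides is just as hard, where $c_0>0$ is an absolute constant. With black-box losses, it takes $2^{\Omega(\min\{F,m\})}$ gradient evaluations. For $\delta\le1/5$ this order is optimal: error $16\delta\sqrt m$ is reached with polynomially many evaluations, and error $O(\delta\sqrt m)$ at polynomial total cost when $F=\Theta(n)$. SETA itself can converge $\delta^2m/8$ sides away from the hypercube.**

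***Index Terms*—Adversarial attacks, computational complexity, distributed optimization, lower bounds, resilient federated learning (FL).**

## I. Introduction

In federated learning (FL), agents with private datasets train a common model. If some agents are adversarial, the minimizer of the regular agents' total loss can be recovered only under a redundancy condition [4]. Without redundancy, one asks for a model in a region determined by the regular losses. For scalar models, trimming extreme values gives such guarantees [2], [3].

Kaheni, Lippi, Gasparri, and Franceschelli [1] proposed a natural region for vector models. Each coordinate of the output should lie between the smallest and largest values obtained by training on $n-2F$ regular agents. Their Theorem 1 states that SETA converges to this hypercube. We ask what this guarantee costs, and how much it must be weakened before an efficient algorithm can provide it.

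Several earlier results are close to this question. Liu, Gupta, and Vaidya [5] reach a Euclidean error proportional to the spread of the coalition minimizers by enumerating coalitions. Their impossibility result is information-theoretic, as are the error floors in [6] and [7]. The oracle lower bounds in [7] are polynomial. For averages of vectors, trimming already reaches the corresponding hyperbox [8]; this is our case $\delta=0$. Hopkins and Li [9] prove hardness of Euclidean robust mean estimation under small-set expansion assumptions.

In differential privacy, [10] and [11] prove exponential lower bounds for evaluating an arbitrary statistic on subsets of the data, and [11] observes that its aggregation step involves vertex cover. Our statistic is the minimizer of a well-conditioned convex loss, and our algorithms may evaluate any gradient at any point. To our knowledge, no earlier work classifies the complexity of the hypercube guarantee or determines its approximation threshold.

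Our contributions, with errors measured in side lengths, are the following.

1) For losses given by programs, every error level from $0$ to $c_0\delta\sqrt m$ is polynomial-time equivalent to promise-$\mathsf S_2\mathsf P$. For black-box losses, these levels need exponentially many evaluations, unconditionally (Theorem 1).
2) For explicit smoothed hinge losses, error $0$ has the same complexity, and error $c_1\delta^2\sqrt m$ is NP-hard for an absolute constant $c_1>0$. Error $0$ is NP-hard for quadratics (Theorem 2).
3) For $\delta\le1/5$, error $O(\delta\sqrt m)$ is reached with polynomially many evaluations, and at polynomial total cost if $F=\Theta(n)$ (Theorem 3).
4) SETA can have error $\delta^2m/8$ on quadratics with a common Hessian (Theorem 4). Thus [1, Theorem 1] does not hold as stated, and Theorem 1 below shows that no efficient modification restores it.

Section II collects known tools, and Section III states the problem. Section IV gives the algorithm, and Section V contains the analysis. Section VI studies SETA, and Section VII concludes.

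### A. Notation

Vectors are bold, $w^z$ is coordinate $z$ of $\mathbf w$, and $\mathbf e_z$ is a unit coordinate vector. We write $\|\cdot\|$ for the Euclidean or operator norm, $t_+=\max\{t,0\}$, and $q=n-2F$.

## II. Preliminaries

### A. Symmetric Alternation

A *game* is a map $V:\{0,1\}^p\times\{0,1\}^p\to\{-1,0,1\}$. It has *sign* $+1$ if $V(s,\cdot)\equiv1$ for some $s$, and sign $-1$ if $V(\cdot,s')\equiv-1$ for some $s'$. It cannot have both signs.

The problem SA is to find the sign of a game given by a Boolean circuit, under the promise that it has one. By definition, SA is complete for the promise version of $\mathsf S_2\mathsf P$ [12], [13]. This class contains $\mathsf P^{\mathsf{NP}}$ and $\mathsf{MA}$ [13], and it lies in $\mathsf{ZPP}^{\mathsf{NP}}$ [14]. Approximating succinct zero-sum games is another promise-complete problem [15].

### B. Ancillary Lemmas

*Lemma 1 [16]:* There is a rational constant $\gamma\in(0,1)$ with the following property. For every $p\ge1$, there are $\ell\le p/\gamma$ and polynomial-time maps $\mathrm{Enc}:\{0,1\}^p\to\{0,1\}^\ell$ and $\mathrm{Dec}$, such that $\mathrm{Dec}$ recovers $s$ from every word within Hamming distance $2\gamma\ell$ of $\mathrm{Enc}(s)$.

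*Lemma 2 [17]:* For some rational $\varepsilon_0>0$, the following is NP-hard. Given $F$ and a graph of maximum degree three on $N\le2F$ vertices, decide whether its smallest vertex cover has size at most $F$ or at least $(1+\varepsilon_0)F$.

*Lemma 3 [18, Proposition 4.1]:* Let $F'<n/2$. The filter $\mathrm{CAF}$ maps $n$ vectors to a vector $\hat{\mathbf x}$, using polynomially many arithmetic operations and top-eigenvector computations. For every $n-F'$ of the inputs, with mean $\bar{\mathbf x}$ and covariance matrix $\Sigma$,
$$\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\le\frac{6F'(n-F')}{(n-2F')^2}\,\|\Sigma\|.$$

## III. Resilient Federated Learning Problem

As in [1], we assume $n\ge4F+1$, with $F\ge1$. Agents work in synchronous rounds on a shared memory, in which everyone reads the same values. An unknown set $\mathcal V_r$ of at least $n-F$ agents is regular. Agent $i\in\mathcal V_r$ holds a differentiable loss $f_i:\mathbb R^m\to\mathbb R$.

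*Assumption 1:* For each $i\in\mathcal V_r$, the map $\mathbf h_i(\mathbf w)=\mathbf w-\nabla f_i(\mathbf w)$ is $\delta$-Lipschitz, where $\delta\in(0,1)$.

Equivalently, $f_i$ is $(1-\delta)$-strongly convex and $(1+\delta)$-smooth. After rescaling, this is the usual assumption with condition number $(1+\delta)/(1-\delta)$.

A *coalition* is a set $S\subseteq\mathcal V_r$ with $|S|=q$. Let $\mathbf w_S$ minimize $\sum_{i\in S}f_i$. It is the unique fixed point of $\mathbf h_S=q^{-1}\sum_{i\in S}\mathbf h_i$. The *hypercube* $\mathcal Q$ is the smallest axis-parallel box containing every $\mathbf w_S$, and $\Delta$ is the length of its longest side.

*Definition 1:* A point $\mathbf w$ is *$(\lambda,\varepsilon)$-accurate* if $\operatorname{dist}_\infty(\mathbf w,\mathcal Q)\le\lambda\Delta+\varepsilon$.

The guarantee stated in [1] is $\lambda=0$. Algorithms are given an integer $b\ge1$ such that $\|\mathbf w_S\|\le2^b$ for all coalitions. We consider two models.

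1) *Black-box model:* Losses are accessed only through their values and gradients at chosen points. We count all evaluations, including local ones.
2) *Program model:* Here $\delta$ is a fixed rational. An instance of $\mathrm{HYP}(\lambda)$ lists $n,F,m,b$ in unary and one program per agent, each stopped after a fixed polynomial number of steps. Regular programs return $\nabla f_i$ at rational points, and the others are arbitrary. The task is to output a $(\lambda,2^{-b})$-accurate point, where $\lambda$ may depend on $m$.

## IV. Algorithm Design

Our algorithm uses a Euclidean estimator to approach the coalition minimizers, and then trims coordinates once. All regular agents perform the same deterministic computation, so no trusted server is needed.

**Algorithm 1: Filter, Then Trim**

Set $\mathbf w(0)=\mathbf 0$ and $F'=F+\lfloor F/4\rfloor$.

- *Phase 1—Filtering.* For $k=0,\dots,T-1$, each agent writes $\mathbf h_i(\mathbf w(k))$. Let $\mathbf w(k+1)$ be the output of $\mathrm{CAF}$, with parameter $F'$, on the $n$ written vectors.
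- *Phase 2—Trimming.* Each agent writes $\mathbf h_i(\mathbf w(T))$. In each coordinate, discard the $F$ largest and $F$ smallest values, and output the average of the rest.

The *exhaustive variant* replaces $\mathrm{CAF}$ by an enumeration in the style of [5]. It finds $n-F$ vectors for which the set of $q$-subset averages has the smallest diameter, and returns one of those averages.

## V. Mathematical Analysis

### A. Equivalence With Symmetric Alternation

We first show that an oracle for SA suffices to reach the hypercube.

*Lemma 4:* $\mathrm{HYP}(0)$ is solvable in polynomial time with an oracle for SA, however the oracle answers outside its promise.

*Proof:* Let $\varepsilon=2^{-b}$. For any set $S$ of $q$ agents, iterate $\mathbf w\leftarrow\mathbf h_S(\mathbf w)$ from $\mathbf 0$ using their programs. After each step, round the coordinates and clip them to $[-2^b,2^b]$. By contraction, polynomially many steps and bits give a point $\tilde{\mathbf w}_S$ within $\varepsilon/2$ of $\mathbf w_S$ whenever $S$ is a coalition.

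For sets $B,B'$ of $F$ agents each, let $S(B,B')$ consist of the first $q$ agents outside $B\cup B'$. Fix a coordinate $z$, whose side of $\mathcal Q$ is $[\underline w,\overline w]$. For a threshold $\tau$, consider the game
$$V_\tau(B,B')=\begin{cases}1&\text{if }\tilde w^z_{S(B,B')}\ge\tau,\\-1&\text{otherwise.}\end{cases}$$
Strings that encode no $F$-set are read as a default set.

Either player can force $S(B,B')$ to be a coalition by naming a set that contains all adversaries. Hence the sign is $+1$ if $\tau\le\underline w-\varepsilon/2$, and $-1$ if $\tau>\overline w+\varepsilon/2$.

Bisection on $[-2^b-\varepsilon,2^b+\varepsilon]$, with mesh $\varepsilon/2$, finds $\tau$ such that the oracle answers $+1$ at $\tau$ and $-1$ at $\tau+\varepsilon/2$. Then $\underline w-\varepsilon<\tau\le\overline w+\varepsilon/2$. Repeat for each coordinate. ∎

For the converse, we let the set of adversaries encode a winning strategy. The difficulty is that a coalition omits $F$ further agents, and these omissions may destroy the encoding. We use a code to absorb small damage, and a count of omitted agents to reveal the winner when the damage is large.

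Let $V$ be a game, take $\ell$ from Lemma 1, and suppose $F\ge\ell$. Write $F=F_1+\dots+F_\ell$ with integers $F_t\in[F/(2\ell),2F/\ell]$. Form two *sides* of $2F$ agents each. Split each side into groups $G_{t,0},G_{t,1}$ of size $F_t$, for $t=1,\dots,\ell$. The other $n-4F$ agents belong to no group.

For a strategy $s$, let $\mathbf c_s\in\{0,1\}^{2\ell}$ indicate the groups $G_{t,\mathrm{Enc}(s)_t}$. Their union is a set $B_s$ on the first side and a set $B'_s$ on the second. Each has $F$ agents.

The *profile* of a set $S$ of $q$ agents is $(\mathbf x,\mathbf x')\in[0,1]^{2\ell}\times[0,1]^{2\ell}$. Its entry for a group $G$ is $|G\setminus S|/|G|$. We use the normalized norm $|\mathbf x|=\|\mathbf x\|/\sqrt\ell$.

Let $\chi(t)=(3t-t^3)/2$ on $[-1,1]$, and $\chi(t)=\operatorname{sign}t$ elsewhere. Define
$$\phi_s(\mathbf x)=\big(1-|\mathbf x-\mathbf c_s|^2/\gamma\big)_+^2,\qquad \Phi=\sum_s\phi_s,$$
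$$P(\mathbf x,\mathbf x')=\sum_{s,s'}V(s,s')\phi_s(\mathbf x)\phi_{s'}(\mathbf x')+\Phi(\mathbf x)-\Phi(\mathbf x'),$$
$$J(\mathbf x,\mathbf x')=\frac1F\sum_{t,\beta}F_t\,(x_{t,\beta}-x'_{t,\beta}),\qquad \Gamma=\chi(P+4J/\gamma).$$

*Lemma 5:* The following hold.

1) $\Gamma$ and its gradient can be evaluated in polynomial time from at most one entry of $V$.
2) In the norm $(|\mathbf x|^2+|\mathbf x'|^2+t^2)^{1/2}$, the function $\Gamma(\mathbf x,\mathbf x')\chi(t)$ has a $K$-Lipschitz gradient, for an absolute integer constant $K\ge3$.
3) If $V$ has sign $\sigma$, there is a set $B$ of $F$ agents such that $\Gamma=\sigma$ and $\nabla\Gamma=\mathbf 0$ at the profile of every $q$-set disjoint from $B$.

*Proof:* 1) Round $\mathbf x$ to a binary word by choosing the larger entry of each pair $(x_{t,0},x_{t,1})$. Every position where this word differs from $\mathrm{Enc}(s)$ contributes at least $1/2$ to $\|\mathbf x-\mathbf c_s\|^2$. So if $\phi_s(\mathbf x)>0$, there are fewer than $2\gamma\ell$ such positions, and $\mathrm{Dec}$ returns $s$. Thus at most one $\phi_s$ is nonzero at each point, and we can find it. The others also have zero gradient there.

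2) Each $\phi_s$ lies in $[0,1]$, and its gradient is bounded and Lipschitz, with constants depending only on $\gamma$. By 1), comparing $P$ or $\nabla P$ at two points involves at most two terms of each sum. Hence $P$ has the same properties up to constants. The function $J$ is linear and $4$-Lipschitz, because $F_t/F\le2/\ell$. Finally, $\chi$ and $\chi'$ are bounded and Lipschitz. The chain and product rules give the claim.

3) Exchanging the players and negating the payoffs negates $P$ and $J$, so we may assume $V(s,\cdot)\equiv1$. Take $B=B_s$, let $S$ avoid $B$, and put $a=|\mathbf x-\mathbf c_s|^2/\gamma$.

Suppose $S$ omits $F+d$ agents of the first side. The entries of $\mathbf x-\mathbf c_s$ lie in $[0,1]$, so
$$d=\sum_{t,\beta}F_t\,(\mathbf x-\mathbf c_s)_{t,\beta}\ge\frac F{2\ell}\|\mathbf x-\mathbf c_s\|^2=\frac{F\gamma a}2.$$
Since $S$ omits $2F$ agents in total, it omits at most $F-d$ of the second side. Therefore
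$$J\ge2d/F\ge\gamma a.\tag{1}$$

If $a<1$, then $\Phi(\mathbf x)=\phi_s(\mathbf x)\ge1-2a$, and
$$P=\Phi(\mathbf x)-\Phi(\mathbf x')\big(1-\Phi(\mathbf x)\big)\ge2\Phi(\mathbf x)-1\ge1-4a.$$
If $a\ge1$, then $P\ge\Phi(\mathbf x)(1-\Phi(\mathbf x'))-\Phi(\mathbf x')\ge-1\ge1-4a$.

With (1), both cases give $P+4J/\gamma\ge1$. On $[1,\infty)$ we have $\chi=1$ and $\chi'=0$. ∎

*Theorem 1:* There is an absolute constant $c_0>0$ such that, under Assumption 1, the following hold.

1) For every rational $\delta\in(0,1)$ and every $0\le\lambda\le c_0\delta\sqrt m$, the problems $\mathrm{HYP}(\lambda)$ and SA are polynomial-time equivalent. Hardness holds for any fixed rational ratio $n/F>4$.
2) Let $\delta\in(0,1)$, $n\ge4F+1$, and $p=\lfloor\gamma\min\{F,(m-1)/4\}\rfloor\ge1$. A randomized black-box algorithm whose output is $(c_0\delta\sqrt m,c_0\delta)$-accurate with probability at least $2/3$ needs at least $2^p/6$ evaluations in the worst case.

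Both lower bounds hold when the adversaries follow the protocol, using losses that also satisfy Assumption 1.

*Proof:* Let $F\ge\ell$ and $m\ge4\ell+1$. Put $r=\lfloor(m-1)/(4\ell)\rfloor$ and $\rho=\lfloor\sqrt{r\ell}\rfloor$. Then $r\ell\ge m/10$, so $\rho\ge\sqrt m/7$.

Write $\mathbf w=(\mathbf u,y)$, where $y$ is the last coordinate. Assign to each of the $4\ell$ groups its own block of $r$ coordinates of $\mathbf u$, and let $X(\mathbf u)$ list the block averages. The linear map $\mathbf w\mapsto(X(\mathbf u),y/\rho)$ is $1/\rho$-Lipschitz into the norm of Lemma 5.

Let $\mathbf o_i$ equal $1-q\,\mathbb 1[i\in G]/|G|$ on the block of each group $G$, and zero elsewhere. Give every agent the loss
$$f_i(\mathbf w)=\frac12\|\mathbf w-\mathbf o_i\|^2-\frac{\delta\rho^2}{K}\,\Gamma(X(\mathbf u))\,\chi(y/\rho).\tag{2}$$
The last term has a $\delta$-Lipschitz gradient, so Assumption 1 holds.

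Suppose $V$ has sign $\sigma$, and let the set $B$ of Lemma 5 be the adversaries. For a coalition $S$, write the average of its vectors $\mathbf o_i$ as $(\mathbf u_S,0)$. Then $\mathbf u_S\in[0,1]^{m-1}$, and $X(\mathbf u_S)$ is the profile of $S$. At this profile, $\Gamma=\sigma$ and $\nabla\Gamma=\mathbf 0$.

Consequently, the average loss of $S$ is stationary at
$$\mathbf w_S=(\mathbf u_S,\ \sigma t_0\rho),\qquad\text{where }t_0>0\text{ solves }t_0=\frac{3\delta}{2K}(1-t_0^2).$$
Here $t_0\le1/2$, and hence $t_0\ge\delta/K$. The last coordinate is the same for all coalitions. So $\Delta\le1$, and every point of $\mathcal Q$ satisfies $\sigma y\ge\delta\sqrt m/(7K)$.

With $c_0=1/(15K)$, the last coordinate of every $(c_0\delta\sqrt m,c_0\delta)$-accurate point therefore has sign $\sigma$.

For 1), the losses (2) do not depend on $B$, and their programs are built from the circuit for $V$ in polynomial time. Choose $F$, $n$, and $m$ of polynomial size, and $2^b\ge\max\{2\sqrt m,1/(c_0\delta)\}$. One call to $\mathrm{HYP}(\lambda)$ then solves SA. Lemma 4 gives the reverse reduction.

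For 2), the choice of $p$ ensures $F\ge\ell$ and $m\ge4\ell+1$. Draw $\sigma\in\{\pm1\}$ and $s\in\{0,1\}^p$ independently and uniformly. Let $V$ equal $1$ on row $s$ if $\sigma=1$, equal $-1$ on column $s$ if $\sigma=-1$, and vanish elsewhere.

Fix the random choices of an algorithm making at most $Q$ evaluations, and run it for at most $Q$ evaluations with $V\equiv0$. By Lemma 5, it reads at most $Q$ entries of $V$. The true run is identical except with probability $Q2^{-p}$. So it finds $\sigma$ with probability at most $1/2+Q2^{-p}$, which forces $Q\ge2^p/6$. ∎

*Remark 1:* The losses (2) differ only by affine terms, and $\delta$ may be arbitrarily small. For $\delta=0$, each $\mathbf h_i$ is constant, and a single trimmed average reaches $\mathcal Q$.

### B. Explicit Losses

The hardness does not depend on having programs in the input. The *smoothed hinge* is $\psi_\tau(t)=\frac12\big(t_+^2-(t-\tau)_+^2\big)$, with derivative $\min\{t_+,\tau\}$. Let $\eta=\delta/9$, and consider losses
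$$f_i(\mathbf w)=\frac12\|\mathbf w-\mathbf o_i\|^2+\eta\sum_j\psi_{\tau_j}(\mathbf a_j^T\mathbf w+\beta_j),\tag{3}$$
with all coefficients listed as rationals. They satisfy Assumption 1 whenever the matrix with rows $\mathbf a_j^T$ has norm at most $3$.

*Theorem 2:* There is an absolute constant $c_1>0$ such that, for every rational $\delta\in(0,1)$, the following hold with $n=4F+1$.

1) For losses (3), $\mathrm{HYP}(0)$ is polynomial-time equivalent to SA.
2) For losses (3), $\mathrm{HYP}(c_1\delta^2\sqrt m)$ is NP-hard.
3) For quadratic losses, $\mathrm{HYP}(0)$ is NP-hard.

*Proof:* 1) By Lemma 4, it suffices to prove hardness. We simulate a circuit by an optimization problem, in the spirit of the P-hardness of linear programming [20].

Take $F=\ell$. From the circuit for $V$, build a NAND circuit that reads the indicator vector of $S$ and outputs $1$ exactly when $\Gamma>0$ at the profile of $S$. Number its $m$ nodes in topological order, with the $n$ inputs first and the output gate last. Let $v_j\in\{0,1\}$ be the value of node $j$ on input $S$.

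Put $\zeta=\eta/16$, $\alpha_j=\zeta^j$, $\tau_j=\alpha_j/\eta$, and $\mathbf o_i=q\alpha_i\mathbf e_i$. For each gate $j$ with inputs $j_1,j_2$, include the hinge $\psi_{\tau_j}$ with argument
$$L_j(\mathbf w)=4\tau_j\Big(\frac32-\frac{w^{j_1}}{\alpha_{j_1}}-\frac{w^{j_2}}{\alpha_{j_2}}\Big)-w^j.$$
Apart from the entries $-1$, the coefficient of $w^z$ in $L_j$ is at most $8\zeta^{j-z}/\eta$ in absolute value, and it vanishes unless $z<j$. These coefficients have row and column sums at most $1$. So the matrix has norm at most $2$.

Let $\mu_{jz}\in\{0,1,2\}$ count the wires from node $z$ to gate $j$, and define $\mathbf w$ by
$$\frac{w^z}{\alpha_z}=v_z+\frac4\eta\sum_{j>z}\mu_{jz}\,v_j\,\zeta^{2(j-z)}.\tag{4}$$
The right-hand side lies in $[v_z,v_z+1/16]$. If $v_j=1$, then $L_j(\mathbf w)\ge(\frac32-\frac{17}{16}\eta)\tau_j\ge\tau_j$. If $v_j=0$, then $L_j(\mathbf w)\le0$. In both cases, $\psi'_{\tau_j}(L_j(\mathbf w))=\tau_jv_j$.

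With these derivatives, (4) is exactly the stationarity condition for the average loss of $S$. Hence $\mathbf w_S=\mathbf w$ and $w^m_S=\alpha_mv_m$.

Take the adversaries from Lemma 5. Then the last side of $\mathcal Q$ is $\{\alpha_m\}$ if $\sigma=1$, and $\{0\}$ if $\sigma=-1$. A polynomial value of $b$ makes $2^{-b}<\alpha_m/2$, which separates the two cases.

2) Take a graph from Lemma 2, with edge set $E$, and identify its vertices with the first $N$ agents. Use variables $(\mathbf u,\mathbf v,y)\in\mathbb R^N\times\mathbb R^E\times\mathbb R$. Since $|E|\le3F$, we have $m\le6F$. Set $\mathbf o_i=q\mathbf e_i$ for $i\le N$, and $\mathbf o_i=\mathbf 0$ otherwise.

With $r=\lceil\sqrt{3F}\rceil$ and $\tau=\eta\varepsilon_0F/(10r)$, use the hinges
$$\psi_1(u^i+u^j-1-v^e)\quad\text{for }e=\{i,j\}\in E,\qquad \psi_\tau\Big(\frac1r\sum_ev^e-y\Big).$$
The edge rows have squared norm at most $6+1$ as a matrix, and the last row has squared norm at most $2$. So the matrix has norm at most $3$.

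Let $\pi_e\in[0,1]$ and $\pi_0\in[0,\tau]$ be the hinge derivatives at $\mathbf w_S$. Stationarity gives
$$u^i=\mathbb 1[i\in S]-\eta\sum_{e\ni i}\pi_e,\qquad v^e=\eta\pi_e-\frac{\eta\pi_0}r,\qquad y=\eta\pi_0.\tag{5}$$

If there is a cover of size at most $F$, let the adversaries contain it. No coalition then spans an edge, and (5) is solved with all $\pi_e$ and $\pi_0$ equal to zero. So $y=0$ for all coalitions, and $\Delta\le1$.

Otherwise, let the adversaries be $F$ agents that are not vertices. Every coalition omits at most $F$ vertices, so it spans at least $\varepsilon_0F$ edges. By (5), each such edge has $\pi_e\ge1-7\eta\ge1/5$. The argument of the last hinge is therefore at least
$$\frac{\eta\varepsilon_0F}{5r}-2\eta\tau=2\tau-2\eta\tau\ge\tau.$$
So $\pi_0=\tau$ and $y=\eta\tau$ for all coalitions, and (5) gives $\Delta\le2$.

Since $\eta\tau=\Omega(\delta^2\sqrt m)$, an accurate point separates the two cases when $c_1$ and $2^{-b}$ are small enough.

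3) Use the same agents, centers, and adversaries, with variables $(\mathbf u,y)$. Let $\mathbf a_i$ be row $i$ of the adjacency matrix, with $\mathbf a_i=\mathbf 0$ for $i>N$. The losses
$$f_i(\mathbf w)=\tfrac12\|\mathbf w-\mathbf o_i\|^2+\tfrac\delta2\,y\,\mathbf a_i^T\mathbf u$$
satisfy Assumption 1, since $\|\mathbf a_i\|\le\sqrt3$. Let $\bar{\mathbf a}$ be the average of $\mathbf a_i$ over $S$, and let $e(S)$ count the edges spanned by $S$. Stationarity gives
$$\big(1-\delta^2\|\bar{\mathbf a}\|^2/4\big)\,y=-\delta\,e(S)/q.$$
Thus all coalitions have $y=0$ in the first case, and all have $y\le-\delta/q$ in the second. ∎

### C. Resiliency Analysis

We now show that the order $\delta\sqrt m$ can be attained. The next lemma adapts the idea of a bounded-covariance core from [19], so that only $F/4$ points are lost.

*Lemma 6:* Let $\mathbf x_i$, $i\in\mathcal H$, be $n-F$ vectors whose $q$-subset averages all have norm at most $a$. Then some $\mathcal C\subseteq\mathcal H$ of size $n-F'$ satisfies
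$$\Big\|\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\mathbf x_i\mathbf x_i^T\Big\|\le\Big(\frac{96\,na}F\Big)^2.$$

*Proof:* By convexity, averages of more than $q$ of the vectors also have norm at most $a$. Let $R\subseteq\mathcal H$ with $|R|\le F$. Subtracting the sum over $\mathcal H\setminus R$ from the sum over $\mathcal H$ gives $\|\sum_R\mathbf x_i\|\le2na$. Splitting $R$ by sign, we obtain
$$\sum_{i\in R}|\mathbf v^T\mathbf x_i|\le4na\|\mathbf v\|\qquad\text{for all }\mathbf v.$$

Let $M\succeq0$ have trace one. Averaging over a centered Gaussian $\mathbf v$ with covariance $M$ yields
$$\sum_{i\in R}\sqrt{\mathbf x_i^TM\mathbf x_i}\le4\sqrt{\pi/2}\,na\le6na.$$
Hence, with $t=48na/F$, at most $F/8$ indices satisfy $\mathbf x_i^TM\mathbf x_i>t^2$.

So for each $M$ there are weights $p_i\in[0,1]$ with $\sum_i(1-p_i)\le F/8$ and $\sum_ip_i\mathbf x_i^TM\mathbf x_i\le nt^2$. By the minimax theorem, one choice of weights works for all $M$.

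At most $\lfloor F/4\rfloor$ of these weights are below $1/2$. Choose $\mathcal C$ among the other indices. Then $\|\sum_{\mathcal C}\mathbf x_i\mathbf x_i^T\|\le2nt^2$, and $|\mathcal C|\ge n/2$. ∎

*Theorem 3:* Let Assumption 1 hold, and let the adversaries behave arbitrarily.

1) Suppose $\theta=\delta(1+7\sqrt{F/n})<1$. With $T=\lceil2b/(1-\theta)\rceil$, the output of Algorithm 1 is $(\lambda,2^{-b})$-accurate for
$$\lambda=\frac{C_0\,\delta}{1-\theta}\sqrt{\frac{mn}F},$$
where $C_0$ is an absolute constant. If $\delta\le1/5$, then $\theta\le0.9$ for all $n\ge4F+1$.
2) If $\delta\le1/5$ and $T=3b$, the output of the exhaustive variant is $(16\delta\sqrt m,2^{-b})$-accurate.

Both algorithms use $n(T+1)$ gradient evaluations.

*Proof:* Fix $\mathcal H\subseteq\mathcal V_r$ of size $n-F$, and consider only coalitions in $\mathcal H$. Let $\mathbf w^\circ$ be one of their minimizers. Put $D=\sqrt m\,\Delta$ and $r_k=\|\mathbf w(k)-\mathbf w^\circ\|$, so that $r_0\le2^b$. We have
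$$\|\mathbf w_S-\mathbf w^\circ\|\le D,\qquad \|\mathbf h_S(\mathbf w)-\mathbf w_S\|\le\delta\|\mathbf w-\mathbf w_S\|.\tag{6}$$
In particular, $\|\mathbf h_S(\mathbf w^\circ)-\mathbf w^\circ\|\le2D$, and so
$$\|\mathbf h_S(\mathbf w(k))-\mathbf w^\circ\|\le2D+\delta r_k.\tag{7}$$

Consider Phase 2 first. In any coordinate, for $F<j\le n-F$, the $j$th smallest written value lies between the $(j-F)$th and $j$th smallest values from $\mathcal H$. The output coordinate thus lies between the corresponding coordinates of $\mathbf h_S(\mathbf w(T))$ for two coalitions $S$. By (6),
$$\operatorname{dist}_\infty(\text{output},\mathcal Q)\le\delta(r_T+D).\tag{8}$$

For 1), apply Lemma 6 to $\mathbf x_i=\mathbf h_i(\mathbf w^\circ)-\mathbf w^\circ$ with $a=2D$. Moving from $\mathbf w^\circ$ to $\mathbf w(k)$ changes each regular vector by at most $\delta r_k$. So the vectors written by $\mathcal C$ have covariance of norm at most $(192nD/F+\delta r_k)^2$. By (7) and convexity, their mean is within $2D+\delta r_k$ of $\mathbf w^\circ$.

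Since $F'\le5F/4\le5n/16$, the factor in Lemma 3 is at most $49F/n$. Therefore
$$r_{k+1}\le2D+\delta r_k+7\sqrt{\frac Fn}\Big(\frac{192nD}F+\delta r_k\Big)\le\theta r_k+1345\sqrt{\frac nF}\,D.$$
As $\theta^T2^b\le2^{-b}$, the claim follows from (8).

For 2), by (7), the $q$-subset averages of $\mathcal H$ have diameter at most $4D+2\delta r_k$. The selected set does at least as well, and it shares $q$ agents with $\mathcal H$. Hence
$$r_{k+1}\le6D+3\delta r_k\le6D+\tfrac35r_k.$$
So $r_T\le2^{-b}+15D$, and (8) completes the proof. ∎

*Corollary 1:* Fix a rational $\delta\in(0,1/5]$ and a rational ratio $n/F>4$. Error $\lambda=O(\delta\sqrt m)$ is attainable with polynomially many gradient evaluations, arithmetic operations, and eigenvector computations. Error $c_0\delta\sqrt m$ is equivalent to SA in the program model, and it needs $2^{\Omega(\min\{F,m\})}$ evaluations in the black-box model.

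*Remark 2:* The same order $\sqrt m$ is the threshold for every fixed rational $\delta<1$, provided the fixed fraction $F/n$ is small enough that $\theta<1$.

## VI. An Analytical Case Study

We finally compare SETA with this threshold. In each coordinate, a regular agent sorts the $n$ current values and keeps the middle $q$. If its own value is not among them, that value replaces the nearest middle one. The agent averages the kept values and subtracts $c(k)\nabla f_i(\mathbf w_i(k))$. The step sizes satisfy $c(k)>0$, $\sum c(k)=\infty$, and $\sum c(k)^2<\infty$.

*Lemma 7:* Let $\nabla f_i(\mathbf w)=A\mathbf w-\mathbf d_i$, with a common positive definite matrix $A$. Fix $\mathbf s\in\{\pm1\}^m$. In coordinate $z$, let $F$ adversaries write values above all regular values if $s^z=1$, and below them otherwise. Then every regular state of SETA converges to $A^{-1}\hat{\mathbf d}$. Here $\hat d^z$ averages the $q$ largest regular values $d_i^z$ if $s^z=1$, and the $q$ smallest otherwise.

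*Proof:* After reflecting coordinates, assume $\mathbf s=\mathbf 1$. The middle values are the $q$ largest regular ones. Let $M^z$ be their average and $\mu^z$ their minimum at time $k$. The update is
$$w_i^z(k+1)=M^z-\frac{(\mu^z-w_i^z(k))_+}q-c(k)\big(A\mathbf w_i(k)-\mathbf d_i\big)^z.\tag{9}$$

Over regular agents, define
$$\omega(k)=\max_{i,j}\|\mathbf w_i(k)-\mathbf w_j(k)\|_\infty,\qquad \xi(k)=\max_{z,\ d_i^z\ge d_j^z}\big(w_j^z(k)-w_i^z(k)\big)_+.$$
The term $-(\mu^z-t)_+/q$ is nondecreasing and $1/q$-Lipschitz in $t$. So, for a constant $C$ depending on the instance,
$$\omega(k+1)\le\frac{\omega(k)}q+Cc(k)\big(\omega(k)+1\big),\qquad \xi(k+1)\le\frac{\xi(k)}q+Cc(k)\omega(k).$$
Since $q\ge3$ and $c(k)\to0$, the first inequality makes $\omega$ square summable. Then $c\omega$ is summable, and the second inequality makes $\xi$ summable.

Let $\Omega^z$ consist of $q$ regular agents with the largest $d_i^z$, and let $\hat w^z(k)$ average their $z$th coordinates. In that coordinate, a regular agent outside $\Omega^z$ exceeds an agent inside by at most $\xi(k)$. Hence $0\le M^z-\hat w^z\le\xi$, and $\mu^z-w_i^z\le\xi$ for $i\in\Omega^z$. Also, $\|\mathbf w_i-\hat{\mathbf w}\|_\infty\le\omega$.

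Averaging (9) over $\Omega^z$ gives
$$\hat{\mathbf w}(k+1)=\hat{\mathbf w}(k)-c(k)\big(A\hat{\mathbf w}(k)-\hat{\mathbf d}\big)+O\big(\xi(k)+c(k)\omega(k)\big).$$
For large $k$, the unperturbed step contracts toward $A^{-1}\hat{\mathbf d}$ by the factor $1-c(k)\lambda_{\min}(A)$. The perturbation is summable and $\sum c(k)=\infty$, so $\hat{\mathbf w}(k)\to A^{-1}\hat{\mathbf d}$. Finally, $\omega(k)\to0$. ∎

*Theorem 4:* Let $\delta\in(0,1)$, let $m=F\ge4$ be a power of two, and let $n\ge4F+1$. There are quadratic losses satisfying Assumption 1, and an attack, with the following property. For every initialization and all admissible step sizes, SETA converges to a point $\mathbf w$ with
$$\operatorname{dist}_\infty(\mathbf w,\mathcal Q)\ge\Big(\frac{\delta\sqrt m}2+\frac{\delta^2m}8\Big)\Delta,\qquad\Delta=2.$$

*Proof:* Let $U$ be the normalized Sylvester–Hadamard matrix. It is symmetric, satisfies $U^2=I$, and has entries $\pm1/\sqrt m$. Put $A=I+\delta U$ and $f_i(\mathbf w)=\frac12(\mathbf w-\mathbf o_i)^TA(\mathbf w-\mathbf o_i)$. Of the $n-F$ regular agents, $2m$ have the centers $\pm q\mathbf e_z$, and the rest have center $\mathbf 0$.

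Each $\mathbf w_S$ is the average of the centers in $S$, and $S$ omits $m$ regular agents. So the minimizers lie in $[-1,1]^m$ and include all its vertices. Thus $\mathcal Q=[-1,1]^m$.

The coalition averages of $\mathbf d_i=A\mathbf o_i$ are the vectors $A\mathbf w_S$. Hence $\hat d^z$ equals $s^z$ times the $\ell_1$ norm of row $z$ of $A$. Every row of $I\pm\delta U$ has $\ell_1$ norm at least
$$1+\frac{\delta(m-2)}{\sqrt m}\ge1+\frac{\delta\sqrt m}2.$$

Now $A^{-1}=(I-\delta U)/(1-\delta^2)$. Choose $\mathbf s$ to match the signs of its first row. By Lemma 7, the first coordinate of the limit is at least $(1+\delta\sqrt m/2)^2$. ∎

*Remark 3:* These losses are convex, and their gradients are continuous and bounded on bounded sets, as [1] requires. The proof of [1, Theorem 1] infers the sign of a partial derivative from the position of that single coordinate relative to the minimizer. This inference is valid for separable losses, but fails when coordinates are coupled.

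## VII. Conclusion

For every fixed condition number above one, reaching the hypercube is equivalent to symmetric alternation, even for explicit smoothed hinge losses. For condition numbers up to $3/2$ and a fixed adversarial fraction below $1/4$, the best efficiently attainable error is $\Theta(\delta\sqrt m)$ sides. The lower bound is unconditional for black-box losses, and it assumes $\mathsf P\ne\mathsf{NP}$ for programs. SETA can be quadratically worse than this threshold.

Three gaps remain. Our polynomial-cost algorithm requires $\theta<1$. It loses a factor $\sqrt{n/F}$ that the exhaustive variant avoids. For explicit hinge losses, the hardness of approximation has the optimal order in $m$, but scales as $\delta^2$ rather than $\delta$.
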